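\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}

\title{Eigenvalue Bounds for Stochastic Damped L-BFGS\\ by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Lotfi, Bonniot de
Ruisselet, Orban and Lodi that bounds the extreme eigenvalues of a stochastic
damped L-BFGS matrix. Completing a square writes the BFGS update of $\mu I$ as
$\mu I$ plus one positive and one negative rank-one term. Discarding the first
gives their lower bound, and discarding the second gives their upper bound. The
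argument recovers their explicit constants without eigenvectors, a characteristic
polynomial, or a formula for the inverse of the updated matrix.
\end{abstract}

\section{Introduction and related work}

We consider stochastic quasi-Newton methods for minimizing a possibly nonconvex
function $f:\R^n\to\R$, such as an expected or empirical loss. Their iterates have
the form
\[
  x_{k+1}=x_k-\alpha_kH_k\,g(x_k,\xi_k),
\]
where $g(x_k,\xi_k)$ estimates $\nabla f(x_k)$ from a batch $\xi_k$ and $H_k$
approximates the inverse Hessian. The usual convergence theory for such methods
requires the spectrum of $H_k$ to stay in a compact subset of $(0,\infty)$
\citep{wang}.

\citet[\S3.1]{lotfi21} establish computable recursive bounds on that spectrum for
damped L-BFGS, and their algorithm VARCHEN uses the bounds to decide when to discard
stored pairs. The result first appeared in \citep{lotfi20}. We regard it as the main
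theorem of \citep{lotfi21}, whose other theorems are obtained from results of
\citet{birgin} and \citet{wang}. Its proof determines the eigenspaces of one update
of $\mu I$, with separate cases for collinear and independent vectors, and arrives
at a quadratic equation for two of the eigenvalues. A tangent line bounds the
smaller root, and an inequality for the square root bounds the larger one.

Two other routes to eigenvalue bounds are common. The first estimates a trace and a
determinant, as in \citet{byrd} and \citet{moritz}, and its constants depend on $n$.
The second, which is the simplest that we know, is used by \citet{gower},
\citet{wang} and, recently, \citet[Proposition~6.1]{zhao}. It consists of two
separate arguments. The lower bound comes from the update formula for $H_k^{-1}$,
which is derived from the Sherman--Morrison--Woodbury identity. The upper bound
comes from the triangle inequality applied to the update of $H_k$, and it is weaker
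than that of \citep{lotfi21}. In our proof, one identity gives both bounds of
\citep{lotfi21}.

\subsubsection*{Notation}

The norm $\|\cdot\|$ is Euclidean. For symmetric matrices, $A\preceq B$ means that
$x^\top Ax\le x^\top Bx$ for all $x$, and $A\succ0$ means that $A$ is positive
definite. The extreme eigenvalues of $A$ are $\lambda_{\min}(A)$ and
$\lambda_{\max}(A)$. By the Cauchy--Schwarz inequality, every vector $v$ satisfies
\begin{equation}\label{eq:cs}
  0\preceq vv^\top\preceq\|v\|^2I .
\end{equation}

\subsection{Framework and definitions}

When $s^\top y>0$, the BFGS update of a symmetric matrix $H$ is
\begin{equation}\label{eq:bfgs}
  U_{s,y}(H):=VHV^\top+\rho ss^\top,
  \qquad V:=I-\rho sy^\top,\qquad \rho:=1/s^\top y .
\end{equation}

The setting is that of \citep{lotfi21}. Iteration $i$ provides an initial matrix
$H_{i+1}^0\succ0$, with inverse $B_{i+1}^0$, and the vectors
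\[
  s_i:=x_{i+1}-x_i,\qquad y_i:=g(x_{i+1},\xi_i)-g(x_i,\xi_i).
\]
We suppose that $s_i\ne0$, since the update is undefined otherwise. Fix
$\eta\in(0,1)$ and let $\beta_i:=s_i^\top B_{i+1}^0s_i$. The damping of
\citet{powell}, in the form adapted from \citet{wang}, replaces $y_i$ by
\begin{equation}\label{eq:damping}
  \hat y_i:=\theta_iy_i+(1-\theta_i)B_{i+1}^0s_i,
  \qquad
  \theta_i:=
  \begin{cases}
    1 & \text{if } s_i^\top y_i\ge\eta\beta_i,\\[2pt]
    \dfrac{(1-\eta)\beta_i}{\beta_i-s_i^\top y_i} & \text{otherwise.}
  \end{cases}
\end{equation}
We abbreviate $U_i:=U_{s_i,\hat y_i}$. Let $i_1,\dots,i_p$ be the indices of the
stored pairs, in the order in which they are applied. The damped L-BFGS matrix is
$H_{k+1}:=H^{(p)}$, where
\begin{equation}\label{eq:lbfgs}
  H^{(0)}:=H_{k+1}^0,\qquad H^{(h)}:=U_{i_h}\big(H^{(h-1)}\big)\quad(1\le h\le p).
\end{equation}
The usual indices are $k-p+1,\dots,k$, but any selection in any order is allowed.

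\subsection{Contributions and organization}

Our contribution is the proof of the one-update estimate, Lemma~\ref{lem:one},
which is where the difficulty of the theorem lies. The estimate itself, the
reduction to multiples of the identity and the induction over the stored pairs are
due to \citet{lotfi21}.

Section~\ref{sec:bounds} states the bounds and compares them with earlier ones.
Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:proofs} contains complete
proofs, which rely on no cited result.

\section{Eigenvalue bounds for stochastic damped L-BFGS}\label{sec:bounds}

\subsection{Bounds from a completed square}

We start with one update of a multiple of the identity.

\begin{lemma}\label{lem:one}
Let $\gamma,L,\mu>0$, and let $s\neq0$ and $y$ satisfy
$s^\top y\ge\gamma\|s\|^2$ and $\|y\|\le L\|s\|$. Then
$\varphi(\mu)I\preceq U_{s,y}(\mu I)\preceq\Phi(\mu)I$, where
\begin{equation}\label{eq:phi}
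  \varphi(\mu):=\frac{\mu}{1+\mu L^2/\gamma}>0,
  \qquad
  \Phi(\mu):=\frac1\gamma+\frac{\mu L^2}{\gamma^2}-\varphi(\mu).
\end{equation}
\end{lemma}

To apply the lemma to damped pairs, we need only one of the assumptions of
\citep{lotfi21}. Their assumptions on $f$ itself play no role.

\begin{assumption}\label{asm:lip}
For every $\xi$, the map $g(\cdot,\xi)$ is Lipschitz continuous on $\R^n$, with a
constant $L_g>0$ that does not depend on $\xi$.
\end{assumption}

For each stored pair, define $\gamma_i$ and choose any $L_i$ according to
\begin{equation}\label{eq:constants}
  \gamma_i:=\frac{\eta}{\lambda_{\max}(H_{i+1}^0)},
  \qquad
  L_i\ge\max\Big(L_g,\ \frac1{\lambda_{\min}(H_{i+1}^0)}\Big).
\end{equation}
Let $\varphi_i$ and $\Phi_i$ be the functions~\eqref{eq:phi} with $\gamma=\gamma_i$
and $L=L_i$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm:lip}, for every stored pair $i$, every symmetric $H$ and
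all $0<\lambda\le\Lambda$,
\begin{equation}\label{eq:step}
  \lambda I\preceq H\preceq\Lambda I
  \quad\Longrightarrow\quad
  \varphi_i(\lambda)I\preceq U_i(H)\preceq\Phi_i(\Lambda)I .
\end{equation}
Consequently, the matrix $H_{k+1}$ given by~\eqref{eq:lbfgs} satisfies
\[
  0<\lambda_{k+1}\le\lambda_{\min}(H_{k+1})\le\lambda_{\max}(H_{k+1})\le\Lambda_{k+1},
\]
where
\[
  \lambda_{k+1}:=(\varphi_{i_p}\circ\dots\circ\varphi_{i_1})
     \big(\lambda_{\min}(H_{k+1}^0)\big),
  \qquad
  \Lambda_{k+1}:=(\Phi_{i_p}\circ\dots\circ\Phi_{i_1})
     \big(\lambda_{\max}(H_{k+1}^0)\big).
\]
\end{theorem}

Given $L_g$ and the extreme eigenvalues of the initial matrices, both constants cost
$O(p)$ scalar operations. Like the formulas in the appendix of \citep{lotfi21}, they
involve the initial matrix with which each stored pair was damped. If every pair is
instead damped with $B_{k+1}^0$, the same proof gives constants that involve only
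$L_g$, $H_{k+1}^0$, $\eta$ and $p$.

When the initial matrices are clipped to a fixed interval, we obtain the uniform
bounds that the convergence theory calls for.

\begin{corollary}\label{cor:uniform}
Let Assumption~\ref{asm:lip} hold, and suppose that
$\mu_1I\preceq H_i^0\preceq\mu_2I$ for all $i$, with $\mu_1>0$. Set
$\gamma:=\eta/\mu_2$ and $L:=\max(L_g,1/\mu_1)$. Every $H_{k+1}$ built from at most
$p$ pairs satisfies
\[
  \Big(\frac1{\mu_1}+\frac{pL^2}{\gamma}\Big)^{-1}I
  \preceq H_{k+1}\preceq
  \frac1\gamma\sum_{j=0}^{p}\Big(\frac L\gamma\Big)^{2j}I .
\]
\end{corollary}

\subsection{Comparison with earlier bounds}

\citet[Appendix~A]{lotfi21} take $L_i=L_g+1/\lambda_{\min}(H_{i+1}^0)$, which is
allowed in~\eqref{eq:constants}. They pass from the lower and upper bounds $\lambda$
and $\Lambda$ to
\[
  \min\Big(\frac1{L_i},\ \varphi_i(\lambda)\Big)
  \qquad\text{and}\qquad
  \frac1{\gamma_i}+\max\Big(0,\ \frac{\Lambda L_i^2}{\gamma_i^2}
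     -\frac{\nu}{1+\Lambda L_i^2/\gamma_i}\Big),
\]
first with $\nu=\Lambda$ and then, in their final recursion, with $\nu=\lambda$. The
first expression is at most $\varphi_i(\lambda)$, and the second is at least
$\Phi_i(\Lambda)$ because $\nu\le\Lambda$. Hence~\eqref{eq:step} implies each of
their one-step bounds and, by induction, their recursive bounds. It also allows
their sum $L_i$ to be replaced by a maximum.

In the same notation, the two-argument proof as given by \citet{zhao} yields the
lower bound $\varphi_i(\lambda)$ and the upper bound
$1/\gamma_i+(1+L_i/\gamma_i)^2\Lambda$. The latter exceeds $\Phi_i(\Lambda)$ by more
than $(1+2L_i/\gamma_i)\Lambda$. That proof thus establishes the existence of
bounds, but not the explicit ones above.

We do not claim our identity~\eqref{eq:square} as a new formula. It is also what one
finds by inverting the direct BFGS update with two Sherman--Morrison steps. What we
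have not seen elsewhere is the observation that its two rank-one terms give exactly
the two bounds of \citep{lotfi21}, so that no inversion or spectral computation is
needed.

\section{Conclusions and future work}\label{sec:conclusion}

The eigenvalue bounds behind VARCHEN follow from one completed square and the
monotonicity of the BFGS update. The argument also isolates the
bounds~\eqref{eq:pair}, which use only $\|s\|$, $\|y\|$ and $s^\top y$. They can be
propagated in the same way without knowing $L_g$, which VARCHEN has to estimate.
Whether this improves the algorithm in practice remains to be tested.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Dividing both $s$ and $y$ by $\sqrt{s^\top y}$ changes neither the hypotheses nor
the update, so assume that $s^\top y=1$. Let $\tau:=1+\mu\|y\|^2$ and
$w:=\tau s-\mu y$. We expand~\eqref{eq:bfgs} and complete the square in $s$:
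\begin{equation}\label{eq:square}
  U_{s,y}(\mu I)
  =\mu I-\mu(sy^\top+ys^\top)+\tau ss^\top
  =\mu I+\frac{ww^\top}{\tau}-\frac{\mu^2yy^\top}{\tau}.
\end{equation}
Here $\mu^2\|y\|^2=\mu(\tau-1)$ and
$\|w\|^2=\tau^2\|s\|^2-2\mu\tau+\mu(\tau-1)$. Discarding either rank-one term and
bounding the other by~\eqref{eq:cs} therefore gives
\begin{equation}\label{eq:pair}
  \frac\mu\tau\,I\preceq U_{s,y}(\mu I)\preceq\Big(\tau\|s\|^2-\frac\mu\tau\Big)I .
\end{equation}
The hypotheses yield $\|s\|^2\le1/\gamma$ and hence $\tau\le1+\mu L^2/\gamma$.
Substituting these in~\eqref{eq:pair} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both cases of~\eqref{eq:damping}, we have $0<\theta_i\le1$ and
$\theta_i(\beta_i-s_i^\top y_i)\le(1-\eta)\beta_i$. With Assumption~\ref{asm:lip}
and~\eqref{eq:constants}, this gives
\begin{align*}
  s_i^\top\hat y_i&=\beta_i-\theta_i(\beta_i-s_i^\top y_i)
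     \ge\eta\beta_i\ge\gamma_i\|s_i\|^2,\\
  \|\hat y_i\|&\le\theta_i\|y_i\|+(1-\theta_i)\|B_{i+1}^0s_i\|\le L_i\|s_i\| ,
\end{align*}
so Lemma~\ref{lem:one} applies to $(s_i,\hat y_i)$. The update preserves the order
$\preceq$, because $H\mapsto VHV^\top$ does. Thus
$\lambda I\preceq H\preceq\Lambda I$ implies
\[
  \varphi_i(\lambda)I\preceq U_i(\lambda I)\preceq U_i(H)
  \preceq U_i(\Lambda I)\preceq\Phi_i(\Lambda)I ,
\]
which is~\eqref{eq:step}. Since $\varphi_i(\lambda)>0$, we may apply it $p$ times
along~\eqref{eq:lbfgs}, starting from the extreme eigenvalues of $H_{k+1}^0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
We have $\gamma_i\ge\gamma$ and may take $L_i=L$, so the preceding proof
gives~\eqref{eq:step} with the same $\varphi$ and $\Phi$ for all pairs. Start from
$\mu_1I\preceq H_{k+1}^0\preceq\gamma^{-1}I$ and apply
$1/\varphi(\mu)=1/\mu+L^2/\gamma$ and $\Phi(\mu)\le1/\gamma+(L/\gamma)^2\mu$ at most
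$p$ times.
\end{proof}

\end{document}
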